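\documentclass{elsarticle}
\biboptions{authoryear}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Saddlepoint expansion for the maximum likelihood estimator in the CKLS model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the solution of $dr_t=(a-br_t)dt+\sigma r_t^\beta dW_t$, with $\beta>\frac12$ and $\beta\ne1$, be observed on $[0,T]$. For $a,b>0$ and $\beta<1$, the maximum likelihood estimator of $(a,b)$ is known to be consistent and asymptotically normal. We expand its density to all orders in $1/T$, with uniform relative error, on a fixed neighborhood of the true parameter. This yields exact tail asymptotics, the exact rate $T^{-1/2}$ of normal approximation in total variation, and the exact width of the zone of normal approximation. We also find the exponential rate of deviations on the whole plane. It shows that, for $a>0$, the estimator is exponentially consistent if and only if $b>0$ or $\beta>1$.
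\end{abstract}

\begin{keyword}
CKLS model \sep maximum likelihood estimator \sep saddlepoint approximation \sep local limit theorem \sep sharp large deviations
\MSC[2020] 60F10 \sep 60H10 \sep 62F12 \sep 62M05
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $W$ be a Wiener process, and let $r$ solve
\begin{equation}\label{sde}
dr_t=(a-br_t)\,dt+\sigma r_t^\beta\,dW_t,\qquad r_0>0.
\end{equation}
\cite{CKLS} proposed this equation, now called the CKLS model, for short-term interest rates. For $\beta=\frac12$ it defines the Cox--Ingersoll--Ross (CIR) process.

Let $\hat\theta_T$ be the maximum likelihood estimator of $\theta=(a,b)^\top$ based on the path over $[0,T]$. For $a,b>0$ and $\beta\in(\frac12,1)$, \cite{MRD} showed that it is strongly consistent and asymptotically normal. Later, \cite{MN} treated threshold CKLS models, and \cite{PR} proved asymptotic normality and convergence of moments for the moment estimators of $\theta$. These results describe errors of order $T^{-1/2}$.

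Errors of order one are well understood in several exactly solvable models. See \cite{FP,BR,BCS} for the Ornstein--Uhlenbeck process. For the CIR process, \cite{Zani} and \cite{dRC20} found sharp tail asymptotics with one unknown parameter, and \cite{dRC17} proved a large deviation principle for the pair. These papers use explicit Laplace transforms, which are not available for \eqref{sde}. For mixing diffusions there are Edgeworth expansions \citep{SY}, but they control the absolute error rather than the relative one.

Our main result, Theorem~\ref{th:main}, states that the density of $\hat\theta_T$ satisfies
\[
q_T(\vartheta)=\frac{T}{2\pi}\,e^{-TJ(\vartheta)}
\Bigl(c_0(\vartheta)+\frac{c_1(\vartheta)}{T}+\dots\Bigr),\qquad c_0>0,
\]
locally uniformly on an open set that does not depend on $T$. This set contains $\theta$ whenever $b>0$ or $\beta>1$. One formula thus covers normal, moderate and large deviations, and it contains the limit theorem of \cite{MRD}. The method combines the saddlepoint approach to estimating equations \citep{Daniels,Field,Skovgaard} with the spectral approach to additive functionals \citep{Nagaev,KM}. Two points need new estimates: the terminal terms in the likelihood are unbounded, and Fourier inversion requires decay at high frequencies.

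Section~\ref{sec:prel} fixes the notation and collects the spectral facts that we need. The expansion is proved in Section~\ref{sec:main}. Section~\ref{sec:ldp} extends the exponent $J$ to the whole plane, for all $b\in\R$. Section~\ref{sec:normal} derives the consequences for the normal approximation.

\section{Preliminaries}\label{sec:prel}

The following condition is in force throughout.

\begin{asm}
$a>0$, $b\in\R$, $\beta\in(\frac12,1)\cup(1,\infty)$, $r_0>0$, $\sigma=1$.
\end{asm}

Taking $\sigma=1$ loses nothing. Indeed, $r_{t/\sigma^2}$ solves \eqref{sde} with parameters $\theta/\sigma^2$ and $1$, and its estimator at time $\sigma^2T$ equals $\hat\theta_T/\sigma^2$. We put $\Theta_+=(0,\infty)^2$ if $\beta<1$, and $\Theta_+=(0,\infty)\times\R$ if $\beta>1$. The positive constants $c,C$ may change from line to line.

For $x>0$ and $\eta\in\R^2$ define
\[
\phi(x)=\begin{pmatrix}x^{-\beta}\\-x^{1-\beta}\end{pmatrix},\quad
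\psi(x)=\begin{pmatrix}\beta/x\\ \frac12-\beta\end{pmatrix},\quad
h_\eta(x)=\frac{\eta_1x^{1-2\beta}}{1-2\beta}-\frac{\eta_2x^{2-2\beta}}{2-2\beta}.
\]
Then $x^\beta h_\eta'=\eta\cdot\phi$ and $\frac12x^{2\beta}h_\eta''=-\eta\cdot\psi$. The estimator of \cite{MRD} is
\[
\hat\theta_T=A_T^{-1}Y_T,\qquad
A_T=\int_0^T\phi\phi^\top(r_t)\,dt,\qquad
Y_T=\int_0^T\phi(r_t)r_t^{-\beta}\,dr_t .
\]
The matrix $A_T$ is positive definite because the path is not constant.

Put $Z_T=(A_T,Y_T)/T$. For pairs $z=(A,Y)$ and $\gamma=(Q,\eta)$, each consisting of a symmetric matrix and a vector, let
\[
\ip\gamma z=\eta\cdot Y-\tfrac12\tr(QA),\qquad
V_\gamma=\eta\cdot\psi-\tfrac12\phi^\top Q\phi .
\]
Let also $\gamma_\theta=(\theta\theta^\top,\theta)$ and $\ell_\theta(z)=\ip{\gamma_\theta}z$. By It\^o's formula,
\begin{equation}\label{ito}
T\ip\gamma{Z_T}=h_\eta(r_T)-h_\eta(r_0)+\int_0^TV_\gamma(r_t)\,dt .
\end{equation}
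We write $m(dx)=x^{-2\beta}dx$ and denote the norm of $L^2(m)$ by $\|\cdot\|$. Let $X$ solve $dX_t=X_t^\beta dW_t$ up to the time $\zeta\le\infty$ at which it hits zero.

\begin{prop}\label{pr:basic}
\begin{enumerate}
\item Equation \eqref{sde} has a unique strong solution, which stays in $(0,\infty)$.
\item On $[0,T]$, its law $\Prob_\theta$ has density $e^{T\ell_\theta(Z_T)}\mathbf 1_{\{T<\zeta\}}$ with respect to the law of $X$ started at $r_0$.
\item If $\theta\in\Theta_+$, then $r$ is ergodic with stationary law $f_\theta^2\,dm$, where $f_\theta=e^{h_\theta}/\|e^{h_\theta}\|$. The matrix $\Sigma_\theta=\int\phi\phi^\top f_\theta^2\,dm$ is finite and positive definite.
\end{enumerate}
\end{prop}

\begin{proof}
The coefficients are locally Lipschitz on $(0,\infty)$. Zero is not attained, since the scale density $e^{-2h_\theta}$ is not integrable there. There is no explosion, since $e^{-(a+|b|)t}(1+r_t)$ is a positive local supermartingale. For statement 2, apply Girsanov's theorem up to the exit from $[1/n,n]$ and let $n\to\infty$. If $\theta\in\Theta_+$, the scale function is unbounded at both ends and the speed measure $2e^{2h_\theta}dm$ integrates $1+|\phi|^2$. This gives statement 3, see \citet[Ch.~23]{Kallenberg}.
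\end{proof}

Let $\HH$ be the space of locally absolutely continuous functions on $(0,\infty)$ with
\[
\|f\|_\HH^2=\int|f'|^2dx+\int(1+|\phi|^2)|f|^2dm<\infty .
\]
Let $\mathcal F$ consist of the real $f\in\HH$ with $\|f\|=1$. Set $\EE(f)=\frac12\int|f'|^2dx$ and
\begin{gather}
z(f)=(A(f),Y(f))=\Bigl(\int\phi\phi^\top f^2dm,\ \int\psi f^2dm\Bigr),\notag\\
\Lambda(\gamma)=\sup_{f\in\mathcal F}\bigl\{\ip\gamma{z(f)}-\EE(f)\bigr\}.\label{Lambda}
\end{gather}
The function $\Lambda$ is convex. Write $\eta_i^-=\max(-\eta_i,0)$. For $\beta<1$ define
\[
D_0=\{\gamma:Q_{11}>0,\ Q_{22}>0\},\qquad
D_i=\{\gamma\in D_0:Q_{ii}>(\eta_i^-)^2\},\quad i=1,2 .
\]
For $\beta>1$ define $D_0=\{Q_{11}>0\}$ and $D_1=D_2=\{Q_{11}>(\eta_1^-)^2\}$. In both cases let $D=D_1\cap D_2$. All these sets are open and convex. Comparing powers of $x$ at zero and at infinity, we get, locally uniformly in $\gamma\in D_0$,
\begin{equation}\label{coerc}
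c|\phi|^2-C\le-V_\gamma\le C(1+|\phi|^2).
\end{equation}

\begin{prop}\label{pr:spec}
\begin{enumerate}
\item The set $C_c^\infty(0,\infty)$ is dense in $\HH$, and $\HH$ is compactly embedded in $L^2(m)$. For $f\in\HH$ and $R\ge1$,
\begin{equation}\label{tight}
|f(x)-f(y)|\le\|f\|_\HH|x-y|^{1/2},\qquad
\int_{[1/R,R]^c}|f|^2dm\le\frac{C\|f\|_\HH^2}{R^{|2-2\beta|}} .
\end{equation}
\item For complex $\gamma$ with $\Re\gamma\in D_0$, the form $\mathfrak t_\gamma[f]=\EE(f)-\int V_\gamma|f|^2dm$ on $\HH$ defines an m-sectorial operator $-\LL_\gamma$, where $\LL_\gamma f=\frac12x^{2\beta}f''+V_\gamma f$. The semigroup $e^{t\LL_\gamma}$ is holomorphic in $\gamma$ and is given by
\[
P_t^\gamma g(x)=\E_x\Bigl[\exp\Bigl\{\int_0^tV_\gamma(X_s)ds\Bigr\}g(X_t);\ t<\zeta\Bigr].
\]
\item For $\gamma\in D_0$, the number $\Lambda(\gamma)$ is the largest eigenvalue of $\LL_\gamma$. It is simple, has a positive eigenfunction $u_\gamma\in\mathcal F$, and extends holomorphically to a complex neighborhood of $\gamma$. Its derivative in a real direction $\gamma'$ equals $\ip{\gamma'}{z(u_\gamma)}$. Its second derivative in this direction is positive unless $V_{\gamma'}$ is constant.
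\item If $\theta\in\Theta_+$, then $\gamma_\theta\in D$, $\Lambda(\gamma_\theta)=0$, $u_{\gamma_\theta}=f_\theta$ and $z(f_\theta)=(\Sigma_\theta,\Sigma_\theta\theta)$.
\end{enumerate}
\end{prop}

\begin{proof}
1. For $f\in\HH$ we have $\int|f|^2x^{-2}dx<\infty$. Near zero this holds because $x^{-2}\le x^{-4\beta}$, and near infinity by Hardy's inequality. Density follows by using cutoffs with derivative $O(1/x)$ and then mollifying.

The first bound in \eqref{tight} is the Cauchy--Schwarz inequality. The second follows from the growth of $|\phi|^2$, except at infinity when $\beta>1$. There we use $|f(x)|\le C\|f\|_\HH\sqrt x$ for $x\ge1$. Compactness follows from \eqref{tight} and the Arzel\`a--Ascoli theorem.

2. By \eqref{coerc}, the forms $\mathfrak t_\gamma$ are closed and sectorial on the common domain $\HH$. They are affine in $\gamma$. Hence the operators form a holomorphic family of type (B), and the semigroups are holomorphic in $\gamma$ \citep[VII.4 and IX.2]{Kato}. For real $\gamma$, the equality $e^{t\LL_\gamma}=P_t^\gamma$ is the Feynman--Kac formula. It follows from the formula on $[1/n,n]$ with Dirichlet conditions, by monotone convergence and the density of $C_c^\infty$. Analytic continuation extends it to complex $\gamma$.

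3. The supremum in \eqref{Lambda} is attained by compactness. The modulus of a maximizer is again a maximizer. It solves the eigenvalue equation, so it has no zeros. Hence the eigenvalue is simple, and analytic perturbation theory applies. Differentiating the eigenvalue equation in the direction $\gamma'$ gives
\[
\dot\Lambda=\int V_{\gamma'}u_\gamma^2dm,\qquad
(\Lambda-\LL_\gamma)\dot u=(V_{\gamma'}-\dot\Lambda)u_\gamma,\qquad
\ddot\Lambda=2\bigl(\mathfrak t_\gamma[\dot u]+\Lambda\|\dot u\|^2\bigr),
\]
where the middle equation holds in the sense of forms. If $\ddot\Lambda=0$, then $\dot u$ is a multiple of $u_\gamma$, whence $V_{\gamma'}\equiv\dot\Lambda$.

4. The function $f_\theta\in\mathcal F$ is positive and satisfies $\LL_{\gamma_\theta}f_\theta=0$. Integration by parts gives $\eta\cdot Y(f_\theta)=\int h_\eta'f_\theta f_\theta'\,dx=\eta^\top\Sigma_\theta\theta$.
\end{proof}

\section{Asymptotic expansion of the density}\label{sec:main}

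We recover the density of $\hat\theta_T$ from the transform
\[
F_T(\gamma)=\E_\theta\exp\{T\ip{\gamma-\gamma_\theta}{Z_T}\}.
\]
Two lemmas describe $F_T$, first near real points and then away from them.

\subsection{The Laplace transform of the sufficient statistic}

Put $I_1=(0,1]$ and $I_2=(1,\infty)$.

\begin{lem}\label{lem:laplace}
\begin{enumerate}
\item If $\gamma\in D_i$, $i\in\{1,2\}$, then for large $T$
\[
\E_\theta\bigl[e^{T\ip{\gamma-\gamma_\theta}{Z_T}};\ r_T\in I_i\bigr]\le Ce^{T\Lambda(\gamma)}.
\]
\item For each point of $D$ there are a real neighborhood $N$ and $t_0>0$ such that, for $T\ge t_0+1$, the function $F_T$ is holomorphic on $\{\Re\gamma\in N\}$ and satisfies there $|F_T(\gamma)|\le C\|e^{(T-t_0-1)\LL_\gamma}\|$.
\item Uniformly on a complex neighborhood of each point of $D$,
\begin{equation}\label{quasi}
F_T(\gamma)=e^{T\Lambda(\gamma)}\bigl(H(\gamma)+O(e^{-cT})\bigr).
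\end{equation}
Here $H$ is holomorphic, and for real $\gamma$
\[
H(\gamma)=e^{-h_\eta(r_0)}u_\gamma(r_0)\int u_\gamma e^{h_\eta}dm\in(0,\infty).
\]
\end{enumerate}
\end{lem}

\begin{proof}
By Proposition~\ref{pr:basic} and \eqref{ito}, the expectation in statement 1 equals
\[
e^{-h_\eta(r_0)}P_T^\gamma\bigl(e^{h_\eta}\mathbf 1_{I_i}\bigr)(r_0).
\]
The terminal function need not belong to $L^2(m)$. We show that the semigroup brings it there in finite time.

If $\beta<1$, choose $s\in\R^2$ with $0<s_j<\sqrt{Q_{jj}}$ for $j=1,2$ and $s_i>\eta_i^-$. If $\beta>1$, choose $\eta_1^-<s_1<\sqrt{Q_{11}}$ and $s_2=0$. In both cases $e^{h_\eta}\mathbf 1_{I_i}\le Ce^{-h_s}$ and $e^{h_s}\in L^2(m)$. For $0\le t\le t_0$ put
\[
s(t)=(2t/t_0-1)s,\qquad U(t,x)=\exp\{h_{s(t)}(x)+C_1t\}.
\]
Then
\[
\frac{\LL_\gamma U-\partial_tU}{U}
=\tfrac12(s(t)\cdot\phi)^2-s(t)\cdot\psi+V_\gamma-\frac{2h_s}{t_0}-C_1 .
\]
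The first three terms sum to at most $V_{(Q-ss^\top,\,\eta-s(t))}$, which is at most $C-c|\phi|^2$ by \eqref{coerc}. Also $|h_s|\le C(1+|\phi|^2)$. Hence the right-hand side is negative if $t_0$ and $C_1$ are large. Thus $U(t_0-t,X_t)\exp\int_0^tV_\gamma(X_v)dv$ is a nonnegative local supermartingale up to $\zeta$, and $P_{t_0}^\gamma e^{-h_s}\le Ce^{h_s}$. So $P_{t_0}^\gamma(e^{h_\eta}\mathbf 1_{I_i})$ is bounded in $L^2(m)$, locally uniformly in $\gamma$.

Next, $X$ has a continuous symmetric transition density $p_t$ with respect to $m$ \citep[\S4.11]{IM}, and $V_\gamma$ is bounded above. Therefore the functional $\pi_\gamma(g)=P_1^\gamma g(r_0)$ satisfies $|\pi_\gamma(g)|\le Cp_2(r_0,r_0)^{1/2}\|g\|$. Statement 1 now follows from the Markov property and $\|e^{t\LL_\gamma}\|=e^{t\Lambda(\gamma)}$.

For $\Re\gamma$ near a point of $D$, adding the two pieces gives
\[
F_T(\gamma)=e^{-h_\eta(r_0)}\,\pi_\gamma\bigl(e^{(T-t_0-1)\LL_\gamma}g_\gamma\bigr),
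\qquad g_\gamma=P_{t_0}^\gamma e^{h_\eta}.
\]
Since $|P_t^\gamma g|\le P_t^{\Re\gamma}|g|$, the bounds on $\pi_\gamma$ and $g_\gamma$ are uniform in $\Im\gamma$. Both are holomorphic by the theorems of Fubini and Morera. This proves statement 2.

At a real point, $e^{\LL_\gamma}$ is self-adjoint with a simple isolated dominant eigenvalue. Hence, for nearby complex $\gamma$, we have $e^{t\LL_\gamma}=e^{t\Lambda(\gamma)}(\Pi_\gamma+O(e^{-ct}))$ with a holomorphic rank-one projection $\Pi_\gamma$. This gives \eqref{quasi}. For real $\gamma$ we have $\Pi_\gamma g=u_\gamma\int u_\gamma g\,dm$. The formula for $H$ then follows from $P_t^\gamma u_\gamma=e^{t\Lambda(\gamma)}u_\gamma$ and the symmetry of $P_t^\gamma$.
\end{proof}

Let $\mathcal W$ be the real span of $1,x^{-1},x^{-2\beta},x^{1-2\beta},x^{2-2\beta}$, with a fixed norm $|\cdot|_{\mathcal W}$. For real $\gamma'$, let $[\gamma']$ be the distance in $\mathcal W$ from $V_{\gamma'}$ to the constants. We use the following theorem of \cite{Wei}, who applied it to the damping caused by imaginary potentials in fluid mixing. If $G$ is an m-accretive operator on a Hilbert space, then
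\begin{equation}\label{wei}
\|e^{-tG}\|\le e^{\pi/2-t\Psi},\qquad
\Psi=\inf\bigl\{\|(G-\ii\tau)f\|:\tau\in\R,\ f\in\operatorname{Dom}G,\ \|f\|=1\bigr\}.
\end{equation}

\begin{lem}\label{lem:damp}
For every compact set $\mathcal K\subset D_0$ and every $\delta>0$ there are $c,\nu>0$ such that
\[
\|e^{t\LL_{\gamma+\ii\gamma'}}\|\le\exp\bigl\{\tfrac\pi2+t\Lambda(\gamma)-ct[\gamma']^\nu\bigr\},
\qquad\gamma\in\mathcal K,\quad[\gamma']\ge\delta,\quad t\ge0 .
\]
\end{lem}

\begin{proof}
The operator $G=\Lambda(\gamma)-\LL_{\gamma+\ii\gamma'}$ is m-accretive. Take $f$ and $\tau$ as in \eqref{wei}, and put $\varepsilon=\|(G-\ii\tau)f\|$ and $w=V_{\gamma'}+\tau$. Pairing $(G-\ii\tau)f$ with $f$, taking real parts and using \eqref{coerc}, we get
\begin{equation}\label{real}
\mathfrak t_\gamma[f]+\Lambda(\gamma)\le\varepsilon,\qquad\|f\|_\HH^2\le C(1+\varepsilon).
\end{equation}
Pairing it with a real $g\in C_c^\infty$, we get
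\begin{equation}\label{test}
\Bigl|\int wfg\,dm\Bigr|\le\varepsilon\|g\|+\Bigl|\int f\,(\Lambda(\gamma)-\LL_\gamma)g\,dm\Bigr| .
\end{equation}

We first bound $|w|_{\mathcal W}$ by a power of $R=2+\varepsilon$. The exponents $k_j$ below depend only on $\mathcal K$ and $\beta$. By \eqref{tight} and \eqref{real}, at least half of the mass of $|f|^2dm$ lies in $[R^{-k_1},R^{k_1}]$. So this interval contains a point $x_0$ with $|f(x_0)|\ge R^{-k_2}$. By \eqref{tight} again, for $l=R^{-k_3}$ with $k_3$ large,
\begin{equation}\label{flat}
\Re\bigl(f(x_0e^y)/f(x_0)\bigr)\ge\tfrac12,\qquad0\le y\le l .
\end{equation}

Let $w_0=w/|w|_{\mathcal W}$ and $n=\dim\mathcal W$. The function $y\mapsto w_0(x_0e^y)$ is a combination of $n$ fixed distinct exponentials, whose coefficient vector has norm $M\ge R^{-k_4}$. The Vandermonde matrix is invertible, so the coefficient vector of its Taylor polynomial of degree $n-1$ has norm at least $cM$. The Taylor remainder on $[0,l]$ is at most $CMl^n$. Fix a nonzero function $\omega\ge0$ in $C_c^\infty(0,1)$. After increasing $k_3$, the equivalence of norms on polynomials of degree less than $n$ gives
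\begin{equation}\label{taylor}
\int_0^1w_0(x_0e^{ly})^2\omega(y)\,dy\ge cM^2l^{2n-2}.
\end{equation}
Insert $g(x)=w_0(x)\,\omega(l^{-1}\log(x/x_0))$ in \eqref{test}. By \eqref{flat} and \eqref{taylor}, the left-hand side is at least $|w|_{\mathcal W}R^{-k_5}$. The right-hand side is at most $R^{k_6}$. Thus, with $k=k_5+k_6$,
\begin{equation}\label{poly}
[\gamma']\le|w|_{\mathcal W}\le(2+\varepsilon)^k .
\end{equation}

Next we show that $\varepsilon$ is bounded away from zero. Suppose that $\varepsilon_j\to0$ along a sequence of admissible data. By \eqref{real} and \eqref{poly}, we may assume that $\gamma_j\to\gamma$, that $w_j\to w\ne0$, and that $f_j\to f$ weakly in $\HH$ and strongly in $L^2(m)$. Then $\|f\|=1$ and $\mathfrak t_\gamma[f]+\Lambda(\gamma)\le0$, so $f$ is a multiple of $u_\gamma$. Passing to the limit in \eqref{test} gives $wu_\gamma=0$, a contradiction.

Together with \eqref{poly}, this yields $\varepsilon\ge c[\gamma']^{1/k}$. It remains to apply \eqref{wei}.
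\end{proof}

\subsection{The saddlepoint expansion}

For $\vartheta\in\R^2$ and $\lambda\in\mathbb C^2$ put
\[
\gamma(\vartheta,\lambda)=\gamma_\theta+(\lambda\vartheta^\top+\vartheta\lambda^\top,\ \lambda).
\]
This choice gives
\begin{equation}\label{score}
\ip{\gamma(\vartheta,\lambda)-\gamma_\theta}{(A,Y)}=\lambda\cdot(Y-A\vartheta).
\end{equation}
Let $\RR$ be the set of all $\vartheta$ for which $\lambda\mapsto\Lambda(\gamma(\vartheta,\lambda))$ has a real critical point $\lambda_\vartheta$ with $\gamma^*_\vartheta:=\gamma(\vartheta,\lambda_\vartheta)\in D$. For $\vartheta\in\RR$, let $B(\vartheta)$ be the Hessian in $\lambda$ at this point, and let
\[
J(\vartheta)=-\Lambda(\gamma^*_\vartheta).
\]

\begin{thm}\label{th:main}
The set $\RR$ is open, and it contains $\theta$ if $\theta\in\Theta_+$. On $\RR$, the point $\lambda_\vartheta$ is unique, $B$ is positive definite and $J$ is real-analytic.

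Let $\mathcal K\subset\RR$ be compact. For large $T$, the law of $\hat\theta_T$ has a continuous density $q_T$ on a neighborhood of $\mathcal K$. For every $n\ge1$, uniformly in $\vartheta\in\mathcal K$,
\begin{equation}\label{main}
q_T(\vartheta)=\frac T{2\pi}\,e^{-TJ(\vartheta)}
\Bigl(\sum_{j=0}^{n-1}\frac{c_j(\vartheta)}{T^j}+O(T^{-n})\Bigr),\qquad T\to\infty .
\end{equation}
The functions $c_j$ are smooth on $\RR$, and
\[
c_0(\vartheta)=\frac{H(\gamma^*_\vartheta)\,\det A(u_{\gamma^*_\vartheta})}{\sqrt{\det B(\vartheta)}}>0 .
\]
\end{thm}

\begin{proof}
We have $V_{\gamma(\vartheta,\lambda)}=V_{\gamma_\theta}+\lambda\cdot\chi$, where
\[
\chi_1=\beta x^{-1}-\vartheta_1x^{-2\beta}+\vartheta_2x^{1-2\beta},\qquad
\chi_2=\tfrac12-\beta+\vartheta_1x^{1-2\beta}-\vartheta_2x^{2-2\beta}.
\]
If $\vartheta=0$, then $\partial_{\lambda_2}\Lambda=\frac12-\beta\ne0$, so $0\notin\RR$. If $\vartheta\ne0$, then $\chi_2$ is not constant, and the lowest power of $x$ in $\chi_1$ is negative and absent from $\chi_2$. Hence $1,\chi_1,\chi_2$ are linearly independent. By Proposition~\ref{pr:spec}, the Hessian in $\lambda$ is positive definite. Convexity gives the uniqueness of $\lambda_\vartheta$. The implicit function theorem shows that $\RR$ is open and that $\lambda_\vartheta$ is analytic. If $\theta\in\Theta_+$, then Proposition~\ref{pr:spec} and \eqref{score} show that $\theta\in\RR$ with $\lambda_\theta=0$.

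Let $\mathcal D=4\partial_{Q_{11}}\partial_{Q_{22}}-\partial_{Q_{12}}^2$. For $\xi\in\R^2$ define
\[
\Phi_T(\vartheta,\xi)
=\E_\theta\bigl[\det A_T\;e^{(\lambda_\vartheta+\ii\xi)\cdot(Y_T-A_T\vartheta)}\bigr]
=(\mathcal DF_T)\bigl(\gamma(\vartheta,\lambda_\vartheta+\ii\xi)\bigr).
\]
The estimates below are uniform for $\vartheta$ in a compact neighborhood $\mathcal K'\subset\RR$ of $\mathcal K$.

The imaginary part $\gamma'$ of $\gamma(\vartheta,\lambda_\vartheta+\ii\xi)$ satisfies $V_{\gamma'}=\xi\cdot\chi$, so $[\gamma']\ge c|\xi|$. Fix $\delta>0$ and let $|\xi|\ge\delta$. On the polydisc of radius $1/T$ around $\gamma(\vartheta,\lambda_\vartheta+\ii\xi)$ we have $T\Lambda(\Re\gamma)=-TJ(\vartheta)+O(1)$. Cauchy's inequalities and Lemmas \ref{lem:laplace} and~\ref{lem:damp} therefore give, for large $T$,
\begin{equation}\label{far}
|\Phi_T(\vartheta,\xi)|\le CT^2\exp\{-TJ(\vartheta)-cT|\xi|^\nu\},\qquad|\xi|\ge\delta .
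\end{equation}

We now justify the inversion formula
\begin{equation}\label{geary}
q_T(\vartheta)=\frac1{(2\pi)^2}\int_{\R^2}\Phi_T(\vartheta,\xi)\,d\xi ,
\end{equation}
whose scalar version is due to \cite{Geary}. Let $g$ be continuous with support in $\mathcal K'$, and let $n_\varepsilon$ be the density of $\mathcal N(0,\varepsilon I)$. As $\varepsilon\to0$,
\[
\int g(\vartheta)\det A_T\;n_\varepsilon(Y_T-A_T\vartheta)\,d\vartheta
=\int g(\hat\theta_T-A_T^{-1}y)\,n_\varepsilon(y)\,dy\to g(\hat\theta_T)
\]
boundedly. For every real $\lambda$,
\[
n_\varepsilon(y)=\frac1{(2\pi)^2}\int\exp\bigl\{(\lambda+\ii\xi)\cdot y+\tfrac\varepsilon2(\lambda+\ii\xi)\cdot(\lambda+\ii\xi)\bigr\}d\xi .
\]
Substitute this on the left with $\lambda=\lambda_\vartheta$, and take expectations. By Fubini's theorem, \eqref{far} and dominated convergence, $\E_\theta g(\hat\theta_T)=\int gq_T\,d\vartheta$ with $q_T$ given by \eqref{geary}. This function is continuous, again by \eqref{far}.

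The region $|\xi|\ge\delta$ contributes $O(e^{-TJ(\vartheta)-cT})$ to \eqref{geary}. If $\delta$ is small, then \eqref{quasi} applies for $|\xi|\le2\delta$. Its remainder is holomorphic and may be differentiated, so
\[
\mathcal DF_T=e^{T\Lambda}\bigl(T^2G_0+TG_1+G_2+O(e^{-cT})\bigr)
\]
with holomorphic $G_0,G_1,G_2$. At real points, $G_0(\gamma)=H(\gamma)\det A(u_\gamma)$ by Proposition~\ref{pr:spec}. Moreover,
\[
\Lambda\bigl(\gamma(\vartheta,\lambda_\vartheta+\ii\xi)\bigr)=-J(\vartheta)-\tfrac12\xi^\top B(\vartheta)\xi+O(|\xi|^3).
\]
For small $\delta$, the real part of this expression is at most $-J(\vartheta)-c|\xi|^2$.

Substitute $\xi=y/\sqrt T$ and expand the integrand in powers of $T^{-1/2}$. The remainders are dominated by polynomials times $e^{-c|y|^2}$. The coefficient of an odd power of $T^{-1/2}$ is odd in $y$, so it integrates to zero. This gives \eqref{main}, with leading term
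\[
\frac{T^2G_0(\gamma^*_\vartheta)\,e^{-TJ(\vartheta)}}{(2\pi)^2}\cdot\frac{2\pi}{T\sqrt{\det B(\vartheta)}} .\qedhere
\]
\end{proof}

\section{Large deviations on the whole plane}\label{sec:ldp}

Outside $\RR$, a deviation may be produced by a short final excursion of $r$ towards zero or towards infinity. The path cannot end at both boundaries, so the rate function is a minimum of two terms. \cite{dRC17} found this structure for the CIR process.

Recall that a family $(\Xi_T)$ in $\R^d$ satisfies the weak large deviation principle (LDP) with rate function $I$ if, for every $z$,
\[
\lim_{\delta\to0}\lim_{T\to\infty}T^{-1}\log\Prob(|\Xi_T-z|<\delta)=-I(z),
\]
with the inner limit read both as $\liminf$ and as $\limsup$. Together with exponential tightness, this gives the full LDP with a good rate function \citep[Thm.~4.1.11 and Lemma~1.2.18]{DZ}. Define
\[
K_i(z)=\sup_{\gamma\in D_i}\{\ip\gamma z-\Lambda(\gamma)\},\qquad K=\min(K_1,K_2).
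\]
If $\beta>1$, then $K_1=K_2$, and we take only $i=1$ in the next lemma and in the lower bound below. Let $\e_1,\e_2$ be the coordinate vectors.

\begin{lem}\label{lem:epi}
The epigraph of $K_i$ is the closure of the set $\mathcal C_i$ of pairs $(z,k)$ with
\begin{equation}\label{Ci}
z=z(f)+\kappa(\e_i\e_i^\top,-\alpha\e_i),\qquad k\ge\EE(f)+\tfrac12\kappa\alpha^2,
\end{equation}
where $f\in\mathcal F$ and $\kappa,\alpha>0$. If $K_i(A,Y)<\infty$, then $A$ is positive definite.
\end{lem}

\begin{proof}
For $f=(tf_0^2+(1-t)f_1^2)^{1/2}$ we have
\[
z(f)=tz(f_0)+(1-t)z(f_1),\qquad\EE(f)\le t\EE(f_0)+(1-t)\EE(f_1).
\]
Also, $\kappa\alpha^2$ is a convex function of $(\kappa,\kappa\alpha)$. Hence $\mathcal C_i$ is convex, and its closure is the epigraph of a nonnegative lower semicontinuous convex function. The conjugate of this function is
\[
\Lambda(\gamma)+\sup_{\kappa,\alpha>0}\kappa\bigl(-\alpha\eta_i-\tfrac12\alpha^2-\tfrac12Q_{ii}\bigr).
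\]
It equals $\Lambda(\gamma)$ if $Q_{ii}\ge(\eta_i^-)^2$, and $+\infty$ otherwise.

Fix $f\in\mathcal F\cap C_c^\infty$ and put $f^{(s)}(x)=s^{\beta-1/2}f(x/s)\in\mathcal F$. At $f^{(s)}$, the quantities $\EE,A_{11},A_{12},A_{22},Y_1,Y_2$ are constant multiples of
\begin{equation}\label{scale}
s^{2\beta-2},\quad s^{-2\beta},\quad s^{1-2\beta},\quad s^{2-2\beta},\quad s^{-1},\quad1,
\end{equation}
respectively. Letting $s\to0$ shows that $\Lambda=\infty$ if $Q_{11}<0$. Letting $s\to\infty$ shows the same if $\beta<1$ and $Q_{22}<0$. So, if the conjugate is finite at $(Q,\eta)$, then $(Q+\varepsilon I,\eta)\in D_i$ for all $\varepsilon>0$. Since $\Lambda(Q+\varepsilon I,\eta)\le\Lambda(Q,\eta)$, the supremum in the Fenchel--Moreau formula may be restricted to $D_i$. This proves the first claim.

If $K_i(A,Y)<\infty$, the functions $f_n$ in an approximating sequence from $\mathcal C_i$ are bounded in $\HH$. A subsequence converges in $L^2(m)$ to some $f\in\mathcal F$. By Fatou's lemma, $\xi^\top A\xi\ge\xi^\top A(f)\xi>0$ for $\xi\ne0$.
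\end{proof}

\begin{lem}\label{lem:tube}
Let $\rho>0$ be continuous and piecewise $C^1$ on $[0,\tau)$, $\tau\le\infty$, with $\int_0^\tau\rho_t^{2\beta-2}dt\le R$. Let $0<\varepsilon<\frac12$ and $|x_0/\rho_0-1|\le\varepsilon/2$. Suppose that
\[
dx_t=x_t(\dot\rho_t/\rho_t)\,dt+x_t^\beta\,dW_t
\]
until $x$ leaves the tube $|x_t/\rho_t-1|<\varepsilon$. Then $x$ stays in the tube with probability at least $c(\varepsilon,R)>0$.
\end{lem}

\begin{proof}
The stopped process $x/\rho$ is a local martingale with quadratic variation at most $4^\beta R$. By time change, the probability is at least $\Prob(\sup_{t\le4^\beta R}|W_t|<\varepsilon/2)$.
\end{proof}

\begin{prop}\label{pr:Z}
Under $\Prob_\theta$, the family $(Z_T)$ satisfies the weak LDP with rate function $K-\ell_\theta$. It is exponentially tight if $\theta\in\Theta_+$.
\end{prop}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:laplace} and Chebyshev's inequality, applied on each of the events $\{r_T\in I_i\}$. If $\theta\in\Theta_+$, then $\gamma_\theta$ is an interior point of $D$, and the same lemma gives exponential tightness.

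For the lower bound, put
\[
\overline K(z)=\ell_\theta(z)-\lim_{\delta\to0}\liminf_{T\to\infty}T^{-1}\log\Prob_\theta(|Z_T-z|<\delta).
\]
This function is lower semicontinuous. By statement 2 of Proposition~\ref{pr:basic} it does not depend on $\theta$, so we take $\theta=(1,1)^\top$. By Lemma~\ref{lem:epi}, it suffices to prove $\overline K(z)\le k$ for $(z,k)$ as in \eqref{Ci}. We use the change of drift of \cite{DV}, followed by a final excursion.

By lower semicontinuity, we may first take $f\in C_c^\infty$, and then replace it by $((1-t)f^2+tf_\theta^2)^{1/2}$ with small $t>0$. So we assume that $f$ is smooth and positive, and that $v=x^\beta(f'/f-h_\theta')$ has compact support. Integration by parts gives
\begin{equation}\label{bulk}
\tfrac12\int v^2f^2dm=\EE(f)-\ell_\theta(z(f)).
\end{equation}

Put $\rho_t=1-\alpha t$ if $i=1$, and $\rho_t=e^{\alpha t}$ if $i=2$. In both cases $\rho^{-\beta}\dot\rho=-\alpha\phi_i(\rho)$. Define $\tau$ by $\int_0^\tau\phi_i(\rho_t)^2dt=\kappa T$, and let $S=T-\tau$. With $j=3-i$, direct integration gives $\tau=O(\log T)$ and
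\begin{equation}\label{path}
\begin{gathered}
\int_0^\tau\rho_t^{2\beta-2}dt=O(1),\qquad
\int_0^\tau\bigl(\phi_j(\rho_t)^2+|\psi(\rho_t)|\bigr)dt=o(T),\\
h_{\e_i}(\rho_\tau)=-\alpha\kappa T+O(1),\qquad h_{\e_j}(\rho_\tau)=O(1).
\end{gathered}
\end{equation}
Fix a small $\varepsilon>0$. Let $v_t=v(r_t)$ for $t\le S$. For $t>S$ let
\begin{equation}\label{control}
v_t=r_t^{1-\beta}\dot\rho_{t-S}/\rho_{t-S}-\theta\cdot\phi(r_t)
\end{equation}
until the first time at which $|r_t/\rho_{t-S}-1|\ge\varepsilon$, and let $v_t=0$ afterwards. Then $\int_0^Tv_t^2dt\le CT$. Let $\mathbf Q$ be the Girsanov measure under which $\widetilde W_t=W_t-\int_0^tv_s\,ds$ is a Wiener process.

Under $\mathbf Q$ and up to time $S$, the process $r$ is the diffusion with drift $x^{2\beta}f'/f$. It is positive recurrent with stationary law $f^2dm$. So the ergodic theorem applies, and $r_S$ converges to this law in distribution \citep[Ch.~23]{Kallenberg}. By \eqref{ito}, in $\mathbf Q$-probability,
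\[
Z_S\to z(f),\qquad\frac1T\int_0^Sv_t^2dt\to\int v^2f^2dm,\qquad\frac1T\int_0^Tv_t\,d\widetilde W_t\to0 .
\]
By Lemma~\ref{lem:tube}, the event that $|r_S-1|\le\varepsilon/2$ and that $r$ stays in the tube on $[S,T]$ has $\mathbf Q$-probability bounded away from zero. On this event, \eqref{ito}, \eqref{path} and \eqref{control} give
\begin{gather*}
Z_T-\frac STZ_S=\kappa(\e_i\e_i^\top,-\alpha\e_i)+O(\varepsilon)+o(1),\\
\frac1T\int_S^Tv_t^2dt=\kappa(1+\alpha)^2+O(\varepsilon)+o(1).
\end{gather*}
Note that $\frac12\kappa(1+\alpha)^2=\frac12\kappa\alpha^2-\kappa\ell_\theta(\e_i\e_i^\top,-\alpha\e_i)$, and that
\[
\frac{d\Prob_\theta}{d\mathbf Q}=\exp\Bigl\{-\int_0^Tv_t\,d\widetilde W_t-\frac12\int_0^Tv_t^2dt\Bigr\}.
\]
Using \eqref{bulk}, we obtain for large $T$
\[
\Prob_\theta(|Z_T-z|<C\varepsilon)\ge c\exp\{-T(k-\ell_\theta(z)+C\varepsilon)\},
\]
with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ gives $\overline K(z)\le k$.
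\end{proof}

Suppose that $\theta\in\Theta_+$ or $\vartheta_2\ne b$. Then the plane $\Gamma=\{\gamma(\vartheta,\lambda):\lambda\in\R^2\}$ meets $D$. In the first case take $\lambda=0$. In the second take $\lambda=(0,\vartheta_2-b)^\top$, for which $Q_{22}-\eta_2^2=(\vartheta_2-b)^2$. Define
\begin{equation}\label{J}
J(\vartheta)=\min_{i=1,2}J_i(\vartheta),\qquad J_i(\vartheta)=-\inf_{\gamma\in\Gamma\cap D_i}\Lambda(\gamma).
\end{equation}
By convexity, this agrees with the earlier definition on $\RR$.

\begin{thm}\label{th:ldp}
\begin{enumerate}
\item If $b>0$ or $\beta>1$, then $(\hat\theta_T)$ satisfies the full LDP in $\R^2$ with the good rate function \eqref{J}, whose only zero is $\theta$.
\item If $b\le0$ and $\beta<1$, then $(\hat\theta_T)$ satisfies the weak LDP. The rate function vanishes on the line $\vartheta_2=b$. Elsewhere it is positive and is given by \eqref{J}.
\end{enumerate}
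In particular, $\Prob_\theta(|\hat\theta_T-\theta|>\varepsilon)$ decays exponentially for every $\varepsilon>0$ in the first case, and for no $\varepsilon>0$ in the second.
\end{thm}

\begin{proof}
Assume first that $\theta\in\Theta_+$ or $\vartheta_2\ne b$. We claim that
\begin{equation}\label{dual}
J_i(\vartheta)=\min\{K_i(z)-\ell_\theta(z):z=(A,Y),\ Y=A\vartheta\}.
\end{equation}
The inequality $\le$ follows from \eqref{score}. For the converse, let $J_i(\vartheta)<\infty$. The open convex set $\{(\gamma,t):\gamma\in D_i,\ t>\Lambda(\gamma)\}$ is disjoint from $\Gamma\times\{-J_i(\vartheta)\}$. By the Hahn--Banach theorem, some hyperplane contains the second set and misses the first. It is not vertical, because $\Gamma$ meets $D_i$. So it is the graph of a function $\ip{\gamma-\gamma_\theta}z-J_i(\vartheta)$ that is constant on $\Gamma$ and does not exceed $\Lambda$ on $D_i$. These properties mean that $Y=A\vartheta$ and $K_i(z)-\ell_\theta(z)\le J_i(\vartheta)$. This proves \eqref{dual}.

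If $J(\vartheta)<\infty$, the minimizing $z$ has a positive definite $A$, by Lemma~\ref{lem:epi}. So the map $(A,Y)\mapsto A^{-1}Y$ is continuous at $z$, and Proposition~\ref{pr:Z} gives the lower bound at $\vartheta$.

For the upper bound, take $\gamma=\gamma(\vartheta,\lambda)\in D_i$ and put $\gamma^\delta=\gamma-(2\delta|\lambda|I,0)$. If $|\hat\theta_T-\vartheta|<\delta$, then
\[
T\ip{\gamma^\delta-\gamma_\theta}{Z_T}=\lambda^\top A_T(\hat\theta_T-\vartheta)+\delta|\lambda|\tr A_T\ge0 .
\]
Lemma~\ref{lem:laplace} gives $\Prob_\theta(|\hat\theta_T-\vartheta|<\delta,\ r_T\in I_i)\le Ce^{T\Lambda(\gamma^\delta)}$ for small $\delta$. Let $T\to\infty$, then $\delta\to0$, and optimize over $\gamma$ for each $i$.

Next we prove positivity. Proposition~\ref{pr:Z} implies $K\ge\ell_{\theta'}$ whenever $\theta_1'>0$. Let $d=\vartheta-\theta\ne0$ and $J(\vartheta)<\infty$. For the minimizing $z$ and small $t>0$,
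\[
J(\vartheta)\ge\ell_{\theta+td}(z)-\ell_\theta(z)=(t-t^2/2)\,d^\top Ad>0 .
\]

If $\theta\in\Theta_+$, then $(Z_T)$ satisfies the full LDP with a good rate function. The open set on which $A$ is positive definite contains $Z_T$ and all points of finite rate. The contraction principle on this set \citep[Lemma~4.1.5 and Thm.~4.2.1]{DZ} and \eqref{dual} give statement 1.

It remains to show that the rate is zero at $\vartheta=(a',b)^\top$, $a'\in\R$, when $\beta<1$ and $b\le0$.

Let $b=0$. By \eqref{scale}, the ratio $Y_1/A_{11}$ at $f^{(s)}$ tends to $+\infty$ as $s\to\infty$. Taking $\kappa$ small in \eqref{Ci} and adjusting $\alpha$, we find $z^0$ with $K_1(z^0)<\infty$ and $Y_1^0/A_{11}^0=a'$. Consider $z=tz^0+(1-t)z(f^{(s)})$ with $0<t<1$. As $s\to\infty$, \eqref{scale} gives $A^{-1}Y\to(a',0)^\top$, while the convexity of $K_1$ gives
\[
K(z)-\ell_\theta(z)\le t\bigl(K_1(z^0)-\ell_\theta(z^0)\bigr)+o(1).
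\]
Since $t$ may be arbitrarily small, Proposition~\ref{pr:Z} proves the claim.

Let $b<0$. Put $g(x)=\beta x^{-1}+bx^{1-2\beta}-a'x^{-2\beta}$ and
\[
G(\rho)=\frac{r_0^{1-2\beta}}{2\beta-1}+\int_0^\infty g(\rho_t)\,dt .
\]
Let $\rho$ move linearly from $r_0$ to a level $L$, rest there for a time $s$, and then grow with $\dot\rho=|b|\rho$. If $L$ is large and the first stage is short enough, then $g(L)<0$, and $G(\rho)>0$ for $s=0$. So we can choose $s$ with $G(\rho)=0$.

For this path, the process \eqref{control} with $S=0$ equals $-ar_t^{-\beta}$ during the last stage, until the exit from the tube. Hence $\int_0^\infty v_t^2dt\le C$. By Girsanov's theorem and Lemma~\ref{lem:tube}, with positive $\Prob_\theta$-probability $|r_t/\rho_t-1|<\varepsilon$ for all $t\ge0$.

On this event $(A_T)_{11}$, $(A_T)_{12}$ and $(Y_T)_1$ converge, and $(A_T)_{22}\to\infty$. Since $Y_T=A_T\theta+\int_0^T\phi(r_t)dW_t$, the strong law for martingales gives $(Y_T)_2/(A_T)_{22}\to b$. Solving $A_T\hat\theta_T=Y_T$ and using \eqref{ito}, we obtain
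\[
\hat\theta_T\to\Bigl(a'+\frac{G(r)}{\int_0^\infty r_t^{-2\beta}dt},\ b\Bigr)^{\!\top}=(a'+O(\varepsilon),\,b)^\top .
\]
Thus $\liminf_{T\to\infty}\Prob_\theta(|\hat\theta_T-\vartheta|<\delta)>0$ for every $\delta>0$.
\end{proof}

\section{Accuracy of the normal approximation}\label{sec:normal}

Let $\theta\in\Theta_+$, and let $\mathfrak n$ be the density of $\mathcal N(0,\Sigma_\theta^{-1})$. Define
\[
P_3(y)=\operatorname{Cov}\bigl((y\cdot\phi)^2,\,h_y\bigr),\qquad
P(y)=y\cdot\nabla\log c_0(\theta)-P_3(y),
\]
where the covariance is taken under the stationary law $f_\theta^2dm$.

\begin{thm}\label{th:normal}
Let $b>0$ or $\beta>1$.
\begin{enumerate}
\item There is $\varepsilon>0$ such that, for large $T$ and $|y|\le\varepsilon\sqrt T$, the density $\mathfrak p_T$ of $\sqrt T(\hat\theta_T-\theta)$ satisfies
\begin{equation}\label{local}
\log\frac{\mathfrak p_T(y)}{\mathfrak n(y)}=\frac{P(y)}{\sqrt T}+O\Bigl(\frac{1+|y|^4}T\Bigr).
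\end{equation}
The ratio $\mathfrak p_T/\mathfrak n$ tends to $1$ uniformly on $\{|y|\le R_T\}$ if and only if $R_T=o(T^{1/6})$.
\item The total variation distance satisfies
\[
\sqrt T\;d_{\mathrm{TV}}\bigl(\sqrt T(\hat\theta_T-\theta),\,\mathcal N(0,\Sigma_\theta^{-1})\bigr)
\to\frac12\int|P(y)|\,\mathfrak n(y)\,dy>0 .
\]
\item Let $\xi,\xi_\perp$ be orthonormal and let $t>0$ be small enough. Then $J$ has a unique minimizer $\vartheta^t$ on the half-plane $\xi\cdot(\vartheta-\theta)\ge t$, and, as $T\to\infty$,
\[
\Prob_\theta\bigl(\xi\cdot(\hat\theta_T-\theta)\ge t\bigr)\sim
\frac{c_0(\vartheta^t)\,e^{-TJ(\vartheta^t)}}
{|\nabla J(\vartheta^t)|\sqrt{2\pi T\,\xi_\perp^\top\nabla^2J(\vartheta^t)\,\xi_\perp}} .
\]
\end{enumerate}
\end{thm}

\begin{proof}
We use statements 3 and 4 of Proposition~\ref{pr:spec} at points near $\theta$. Since $\gamma(\theta,\lambda)=\gamma_{\theta+\lambda}-(\lambda\lambda^\top,0)$, we have
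\[
\Lambda(\gamma(\theta,\lambda))=\tfrac12\lambda^\top\Sigma_\theta\lambda+O(|\lambda|^3).
\]
So $B(\theta)=\Sigma_\theta$. As $H(\gamma_\theta)=1$, it follows that $c_0(\theta)=\sqrt{\det\Sigma_\theta}$.

For $\vartheta=\theta+d$ we have $\gamma(\vartheta,d)=\gamma_\vartheta+(dd^\top,0)$. Hence, at $\lambda=d$, the function $\Lambda(\gamma(\vartheta,\lambda))$ equals $-\frac12d^\top\Sigma_\vartheta d+O(|d|^4)$, and its gradient in $\lambda$ is $O(|d|^2)$. Its Hessian is uniformly positive definite nearby, so its minimum differs from this value by $O(|d|^4)$. Since $f_{\theta+d}^2$ is proportional to $e^{2h_d}f_\theta^2$, we get
\begin{equation}\label{cubic}
J(\theta+d)=\tfrac12d^\top\Sigma_{\theta+d}\,d+O(|d|^4)
=\tfrac12d^\top\Sigma_\theta d+P_3(d)+O(|d|^4).
\end{equation}
Now \eqref{local} follows from \eqref{main} and $\mathfrak p_T(y)=T^{-1}q_T(\theta+y/\sqrt T)$.

The function $\phi_1^2$ is strictly decreasing and $h_{\e_1}$ is strictly increasing, so $P_3(\e_1)<0$. At $y=sT^{1/6}\e_1$ with $s>0$, the right-hand side of \eqref{local} therefore has a nonzero limit. This completes the proof of statement 1.

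If $\varepsilon$ is small, the modulus of \eqref{local} is at most $C+\frac14y^\top\Sigma_\theta y$. Dominated convergence gives
\[
\sqrt T\int_{|y|\le\varepsilon\sqrt T}|\mathfrak p_T-\mathfrak n|\,dy\to\int|P|\,\mathfrak n\,dy .
\]
Both laws give exponentially small mass to the complement of this disc; for the estimator this is Theorem~\ref{th:ldp}. Since $P_3\not\equiv0$, statement 2 follows.

By \eqref{cubic}, $\nabla^2J$ is positive definite on a closed disc in $\RR$ centered at $\theta$. By Theorem~\ref{th:ldp}, $J$ is bounded away from zero outside the interior of this disc. For small $t$, the minimizer $\vartheta^t$ is therefore unique, lies inside the disc on the boundary line, and $\nabla J(\vartheta^t)$ is a positive multiple of $\xi$. The complement of the disc has probability of smaller exponential order. Inside the disc, integrate \eqref{main} in the coordinates $\vartheta=\vartheta^t+s_1\xi/T+s_2\xi_\perp/\sqrt T$, $s_1\ge0$. Dominated convergence gives statement 3.
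\end{proof}

\begin{remark}
For $b>0$ and $\beta<1$, statement 2 strengthens the asymptotic normality proved by \cite{MRD}. Using more terms of \eqref{main} in the same way gives Edgeworth expansions of every order in total variation.
\end{remark}

\begin{remark}
Two questions are not settled here. Outside $\RR$ we obtain the exponent but not the prefactor. The case $\beta=1$ is excluded, because the embedding in Proposition~\ref{pr:spec} is then not compact.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Bercu et al.(2012)]{BCS} Bercu, B., Coutin, L., Savy, N., 2012. Sharp large deviations for the non-stationary Ornstein--Uhlenbeck process. Stochastic Process. Appl. 122, 3393--3424.

\bibitem[Bercu and Rouault(2002)]{BR} Bercu, B., Rouault, A., 2002. Sharp large deviations for the Ornstein--Uhlenbeck process. Theory Probab. Appl. 46, 1--19.

\bibitem[Chan et al.(1992)]{CKLS} Chan, K.C., Karolyi, G.A., Longstaff, F.A., Sanders, A.B., 1992. An empirical comparison of alternative models of the short-term interest rate. J. Finance 47, 1209--1227.

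\bibitem[Daniels(1983)]{Daniels} Daniels, H.E., 1983. Saddlepoint approximations for estimating equations. Biometrika 70, 89--96.

\bibitem[Dembo and Zeitouni(1998)]{DZ} Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications, 2nd ed. Springer.

\bibitem[Donsker and Varadhan(1975)]{DV} Donsker, M.D., Varadhan, S.R.S., 1975. Asymptotic evaluation of certain Markov process expectations for large time, I. Comm. Pure Appl. Math. 28, 1--47.

\bibitem[du Roy de Chaumaray(2017)]{dRC17} du Roy de Chaumaray, M., 2017. Large deviations for the squared radial Ornstein--Uhlenbeck process. Theory Probab. Appl. 61. arXiv:1407.4949.

\bibitem[du Roy de Chaumaray(2020)]{dRC20} du Roy de Chaumaray, M., 2020. Sharp large deviations for the drift parameter of the explosive Cox--Ingersoll--Ross process. Theory Probab. Appl. 65, 454--469.

\bibitem[Field(1982)]{Field} Field, C., 1982. Small sample asymptotic expansions for multivariate M-estimates. Ann. Statist. 10, 672--689.

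\bibitem[Florens-Landais and Pham(1999)]{FP} Florens-Landais, D., Pham, H., 1999. Large deviations in estimation of an Ornstein--Uhlenbeck model. J. Appl. Probab. 36, 60--77.

\bibitem[Geary(1944)]{Geary} Geary, R.C., 1944. Extension of a theorem by Harald Cram\'er on the frequency distribution of the quotient of two variables. J. Roy. Statist. Soc. 107, 56--57.

\bibitem[It\^o and McKean(1974)]{IM} It\^o, K., McKean, H.P., 1974. Diffusion Processes and Their Sample Paths. Springer.

\bibitem[Kallenberg(2002)]{Kallenberg} Kallenberg, O., 2002. Foundations of Modern Probability, 2nd ed. Springer.

\bibitem[Kato(1976)]{Kato} Kato, T., 1976. Perturbation Theory for Linear Operators, 2nd ed. Springer.

\bibitem[Kontoyiannis and Meyn(2003)]{KM} Kontoyiannis, I., Meyn, S.P., 2003. Spectral theory and limit theorems for geometrically ergodic Markov processes. Ann. Appl. Probab. 13, 304--362.

\bibitem[Mazzonetto and Nieto(2025)]{MN} Mazzonetto, S., Nieto, B., 2025. Parameters estimation of a threshold Chan--Karolyi--Longstaff--Sanders process from continuous and discrete observations. Scand. J. Stat.

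\bibitem[Mishura et al.(2021)]{MRD} Mishura, Y., Ralchenko, K., Dehtiar, O., 2021. Parameter estimation in CKLS model by continuous observations. arXiv:2105.13724.

\bibitem[Nagaev(1957)]{Nagaev} Nagaev, S.V., 1957. Some limit theorems for stationary Markov chains. Theory Probab. Appl. 2, 378--406.

\bibitem[Poberezhets and Ralchenko(2026)]{PR} Poberezhets, A., Ralchenko, K., 2026. Asymptotic normality and moment convergence of drift estimators in the CKLS model. arXiv:2612.18404.

\bibitem[Sakamoto and Yoshida(2004)]{SY} Sakamoto, Y., Yoshida, N., 2004. Asymptotic expansion formulas for functionals of $\epsilon$-Markov processes with a mixing property. Ann. Inst. Statist. Math. 56, 545--597.

\bibitem[Skovgaard(1990)]{Skovgaard} Skovgaard, I.M., 1990. On the density of minimum contrast estimators. Ann. Statist. 18, 779--789.

\bibitem[Wei(2021)]{Wei} Wei, D., 2021. Diffusion and mixing in fluid flow via the resolvent estimate. Sci. China Math. 64, 507--518.

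\bibitem[Zani(2002)]{Zani} Zani, M., 2002. Large deviations for squared radial Ornstein--Uhlenbeck processes. Stochastic Process. Appl. 102, 25--42.

\end{thebibliography}

\end{document}
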